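# How far the down-benevolent special case of the Quadratic Assignment Problem can be extended

Claude

*Autonomous unpublished manuscript*

**Abstract.** Çela, Deineko and Woeginger proved that the identity permutation solves the Quadratic Assignment Problem if the first coefficient matrix is both Kalmanson and Robinson and the second is a down-benevolent Toeplitz matrix. We study the cone of *all* symmetric $n\times n$ matrices with zero diagonal that can serve as the second matrix in this theorem. The down-benevolent cone has $n-2$ facets, whereas this cone has $2^{\Theta(n)}$. Recognizing its members is coNP-complete, and remains so if one of the two defining conditions of down-benevolence is retained, no matter which. For infinitely many $n$, every linear description of the cone needs $2^{\Omega(n/\log^3 n)}$ inequalities, even with auxiliary variables. The hardness result and the last bound also hold for the Kalmanson–circulant special case of Deineko and Woeginger.

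## 1 Introduction

Given two real $n\times n$ matrices $A=(a_{ij})$ and $B=(b_{ij})$, the Quadratic Assignment Problem $QAP(A,B)$ asks for a permutation $\pi$ of $\{1,\dots,n\}$ minimizing
$$Z_\pi(A,B)=\sum_{i=1}^n\sum_{j=1}^n a_{\pi(i)\pi(j)}\,b_{ij};$$
see Çela [3] for background. Many tractable cases consist of two matrix classes such that one fixed permutation is optimal for every $A$ in the first class and every $B$ in the second. Theorems of this kind with a Toeplitz matrix $B$ are due to Burkard, Çela, Rote & Woeginger [2], Deineko & Woeginger [7], and Laurent & Seminaroti [13].

Çela, Deineko & Woeginger [5] added the *down-benevolent QAP*, in which $A$ is both a Kalmanson and a Robinson matrix. They also enlarged the admissible classes by taking conic combinations of known ones, and pointed out that such a combined class can be recognized by linear programming.

We ask whether this approach can ever reach all admissible matrices $B$. The answer is that it cannot do so efficiently. We embed the weighted stable set problem of any graph with $s$ vertices and edges in total into the admissible cone of order $n=O(s\log^2 s)$. This yields coNP-completeness and, under the Exponential Time Hypothesis (ETH), excludes recognition in time $2^{o(n/\log^2 n)}$. It also shows unconditionally that, for infinitely many $n$, the obvious description of the cone by $2^n$ inequalities is optimal up to a polylogarithmic factor in the exponent. In contrast, the Toeplitz classes of [2] and [13] are already as large as possible for their respective permutations.

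## 2 Preliminaries and definitions

All matrices are symmetric. The matrix $B$ always has zero diagonal, so the diagonal of $A$ is irrelevant. Intervals consist of integers, and $[n]=[1,n]$.

**Definition 2.1 (Monotonicity and four point conditions).** $A$ is a *Robinson matrix* if $a_{ik}\ge\max\{a_{ij},a_{jk}\}$ whenever $i<j<k$. It is a *Kalmanson matrix* if $a_{ik}+a_{jl}\ge\max\{a_{ij}+a_{kl},\,a_{il}+a_{jk}\}$ whenever $i<j<k<l$.

**Definition 2.2 (Diagonal structure).** $B$ is the *Toeplitz matrix generated by* $f\colon[n-1]\to\mathbb R$ if $b_{ij}=f(|i-j|)$ for $i\ne j$. We call $B$ and $f$ *circulant* if $f(d)=f(n-d)$ for all $d$. We call them *down-benevolent* if

- **(D1)** $f(1)\ge f(2)\ge\dots\ge f(\lfloor n/2\rfloor)$, and
- **(D2)** $f(i)\ge f(n-i)$ for $1\le i\le n/2$.

They are *up-benevolent* if $-f$ is down-benevolent.

**Definition 2.3 (Block structure).** A partition of $[n]$ into intervals, called blocks, defines a *cut matrix*, with entry $0$ for two indices in the same block and $1$ otherwise. It is in *CDW normal form* [4] if the block sizes do not decrease from left to right. We write $A^I$ for the cut matrix whose blocks are the interval $I$ and singletons.

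The identity is optimal if $A$ is Robinson and $f$ is non-increasing [13], and also if $A$ is Kalmanson and $f$ is circulant with (D1) [7]. We use three results of [5], numbered as in the 2016 arXiv version.

- **(R1)** If $A$ is Kalmanson and Robinson and $B$ is down-benevolent, then the identity solves $QAP(A,B)$ (Theorem 3.4).
- **(R2)** $A$ is Kalmanson and Robinson if and only if, off the diagonal, it is a constant plus a conic combination of matrices $A^I$ (Lemma 4.3).
- **(R3)** $A$ is Kalmanson if and only if, off the diagonal, it is a matrix of the form $(\gamma_i+\gamma_j)$ plus a conic combination of matrices $A^I$. This follows from Lemma 4.1, because $A^{[1,i]}-A^{[i+1,n]}$ has that form.

**Definition 2.4 (Deficits).** For $S\subseteq[n]$, let $r_S(d)$ count the pairs of points of $S$ at distance $d$. The *deficit* of $S$ under $f$ is
$$\Delta_f(S)=\sum_{d=1}^{n-1}f(d)\bigl(\max\{|S|-d,0\}-r_S(d)\bigr).$$
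It is the total weight of the pairs in an interval of $|S|$ points, minus that of the pairs in $S$. We put
$$\mathcal C_n=\{f:\ \Delta_f(S)\ge0\text{ for all }S\subseteq[n]\},$$
and denote the set of circulant members of $\mathcal C_n$ by $\mathcal C_n^\circ$.

Thus $f\in\mathcal C_n$ means that intervals solve the edge-isoperimetric problem with weights $f$. The link between such problems and optimal layouts is classical; see Harper [10].

**Observation 2.5.**

(i) If $f$ is non-increasing on $[1,\max S-\min S]$, then $\Delta_f(S)\ge0$.

(ii) Let $f_a(d)=-1$ if $a$ divides $d$, and $f_a(d)=0$ otherwise. Then $f_a\in\mathcal C_n$. Moreover, $\Delta_{f_a}(S)=0$ exactly if the numbers of points of $S$ in the residue classes modulo $a$ differ by at most one.

*Proof.* (i) If $S=\{s_1<\dots<s_m\}$, then $s_j-s_i\ge j-i$ for $i<j$.

(ii) If the classes contain $m_1,\dots,m_a$ points of $S$, then $S$ has weight $-\sum_i\binom{m_i}{2}$. For a given $|S|$ this is largest exactly when the $m_i$ differ by at most one, as they do for an interval. ∎

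**Outline of the paper.** Section 3 identifies the largest admissible classes. Section 4 embeds stable set problems into them, and Section 5 derives the lower bounds. Section 6 lists open questions.

## 3 The largest admissible classes

### 3.1 The down-benevolent QAP and its relatives

**Theorem 3.1.** *Let $B$ be symmetric with zero diagonal.*

*(a) The identity solves $QAP(A,B)$ for all $A$ that are both Kalmanson and Robinson if and only if $B$ is generated by some $f\in\mathcal C_n$.*

*(b) It does so for all Kalmanson matrices $A$ if and only if $B$ is generated by some $f\in\mathcal C_n^\circ$.*

*(c) If $B$ is a Toeplitz matrix generated by $f$, it does so for all conic combinations $A$ of cut matrices in CDW normal form if and only if $f\in\mathcal C_n$.*

*Proof.* Let $b(S)$ be the sum of the $b_{ij}$ over all pairs $i<j$ in $S$. Then
$$Z_\pi(A^I,B)=2b([n])-2b(\pi^{-1}(I)).$$
So the identity solves $QAP(A^I,B)$ exactly if $I$ maximizes $b$ among the sets of its size.

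(a) If this holds for all $I$, then $b(I)$ depends only on $|I|$. Since
$$b_{ij}=b([i,j])-b([i+1,j])-b([i,j-1])+b([i+1,j-1])\qquad(i<j),$$
the matrix $B$ is Toeplitz, and its generating function lies in $\mathcal C_n$. The converse follows from (R2).

(b) The identity is optimal for all matrices $(\gamma_i+\gamma_j)$ exactly if all row sums of $B$ agree. In a Toeplitz matrix, the sums of rows $i+1$ and $i$ differ by $f(i)-f(n-i)$. Now use (a) and (R3).

(c) Every cut matrix is Kalmanson and Robinson by (R2). Conversely, $A^{[n-m+1,n]}$ is in CDW normal form for every $m$. ∎

**An illustrative example.** For $a>n/2$, the function $f_a$ is supported on a single distance, and Observation 2.5(ii) corresponds to Lemma 3.3 of [5]. For $2\le a<n/2$ it is admissible but not down-benevolent. (The case $n=3a$ is the maximum three-dimensional matching problem of [15].)

For instance, $f=(1,0,1,0)=1+f_2$ lies in $\mathcal C_5$, satisfies (D1), and violates (D2). The two-cluster set $\{1,2,4,5\}$ has weight $4$, the same as the interval $[1,4]$. Any increase of $f(4)$ therefore leaves the cone. In Section 4 we make exponentially many two-cluster sets tie with an interval at once.

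### 3.2 Two Toeplitz classes that cannot be enlarged

A matrix is *monotone anti-Monge* if it is nonnegative, has non-decreasing rows and columns, and satisfies $a_{ij}+a_{kl}\ge a_{il}+a_{kj}$ for $i<k$ and $j<l$. For such $A$ and up-benevolent $B$, the permutation $\pi^*=\langle1,3,5,\dots,6,4,2\rangle$ is optimal [2]. The up-benevolent QAP of [5] extends this result on the side of $A$. We record an elementary converse for comparison.

**Observation 3.2.** *Let $B$ be generated by $f$.*

*(a) If the identity is optimal for all Robinson matrices $A$, then $f$ is non-increasing.*

*(b) If $\pi^*$ is optimal for all monotone anti-Monge matrices $A$, then $f$ is up-benevolent.*

*Proof.* (a) Change the entries $(1,m)$ and $(m,1)$ of $A^{[1,m]}$ to $1$. The result is Robinson. Permuting $[1,m]$ shows that $f(m-1)\le f(d)$ for all $d<m$.

(b) Let $a_{nn}=2$, let $a_{nj}=a_{jn}=1$ for $n-q\le j<n$, and let all other entries vanish. This matrix is monotone anti-Monge. The objective value is twice the sum of $f$ over the distances from one position to $q$ others. Under $\pi^*$ these distances are the first $q$ terms of $1,1,2,2,3,3,\dots$. Optimality for all $q$ gives $f(1)\le\dots\le f(\lfloor n/2\rfloor)$. For $q=2i-1$, compare with position $i$ and the other positions in $[1,2i-1]\cup\{n\}$. This gives $f(i)\le f(n-i)$. ∎

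## 4 Stable set problems inside the admissible cone

### 4.1 Bisections

Let $K\ge4$ be even, and let $g$ be a real function on $\{\pm1,\dots,\pm(K-1)\}$. For $x\in\{0,1\}^K$ put
$$\Phi_g(x)=\sum_{i\ne j}g(j-i)(1-x_i)x_j .$$
We call $x$ a *bisection* if it has $K/2$ ones, and write $\mathrm{Bis}(g)$ for the maximum of $\Phi_g$ over all bisections.

Fix $n\ge26K$, and set
$$t=n-3K+2,\qquad D=\{t+3e:\ 1\le|e|\le K-1\}.$$
Then $D\subseteq[n-6K+5,\,n-1]$, all elements of $D$ are congruent modulo $3$, and $t\notin D$.

Given a threshold $\lambda$, define five functions on $[n-1]$. Each is zero where no value is specified.
$$\begin{aligned}
\varphi_4&=-1\ \text{ on }(n/2,\,n-1]\setminus D,\\
\varphi_3&=-1\ \text{ on }(10K,\,n/2],\\
\varphi_2&=-1\ \text{ on }(3K-3,\,n/2],\\
\varphi_1(1)&=K^2,\qquad \varphi_1=4(K-1)\ \text{ on }D,\\
\varphi_0(1)&=\lambda/(K-1),\qquad \varphi_0(t+3e)=g(e)\ \text{ for }1\le|e|\le K-1 .
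\end{aligned}$$
For a parameter $\Lambda$, put
$$f=\Lambda^4\varphi_4+\Lambda^3\varphi_3+\Lambda^2\varphi_2+\Lambda\varphi_1+\varphi_0. \tag{1}$$
For large $\Lambda$, the first four terms will ensure that only sets encoding a bisection can have negative deficit. We begin with the large sets.

**Lemma 4.1.** *Let $|S|=m>n/2$ and $\Delta_{\varphi_4}(S)=0$. Then either $S$ is an interval, or $m\in D$ and $\Delta_f(S)=f(1)-f(m)$.*

*Proof.* We may assume $m<n$. Translate $S$ so that $\min S=0$. Then $S\subseteq[0,n-1]\subseteq[0,2m-2]$.

Call an integer $a$ *free* if $a>n/2$ and $a\notin D$. Since $\varphi_4$ is the sum of the $f_a$ over all free $a<n$, Observation 2.5(ii) gives two rules.

- If $a\ge m$ is free, no two points of $S$ differ by $a$.
- If $a\le m$ is free and $u\in[0,a-1]\setminus S$, then $u+a\in S$.

Let first $m\notin D$, and suppose that $S\ne[0,m-1]$. Let $u\in[1,m-1]$ be the smallest missing point. Then $u+m\in S$, so $u\le m-2$. As $u-1\in S$, the number $m+1$ is not free. Hence $m+1\in D$, which makes $m-1$ free. But then $u+m-1\in S$, and this point differs from $u-1$ by $m$, a contradiction.

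Now let $m\in D$, so that $m-1$, $m+1$ and $m+2$ are free. Suppose that $[2,m-2]\setminus S$ is nonempty, with smallest element $u$. Then $u+m-1\in S$. One of $u-2$ and $u-3$ also lies in $S$: take $0$ if $u\le3$, and $u-2$ otherwise. This gives a forbidden difference $m+1$ or $m+2$.

Therefore $S\supseteq\{0\}\cup[2,m-2]$. Every number in $[m+1,2m-2]$ exceeds one of these points by $m+1$ or $m+2$. Hence $S=[0,m]\setminus\{z\}$ with $z\in\{1,m-1,m\}$. For $z=m$ this is an interval. Otherwise $r_S(1)=m-2$, $r_S(m)=1$, and $r_S(d)=m-d$ for $2\le d<m$, which gives the stated deficit. ∎

**Lemma 4.2.** *Let $f$ be given by (1).*

*(a) If $f\in\mathcal C_n$, then $\mathrm{Bis}(g)\le\lambda$.*

*(b) Let $\Lambda\ge2n^4\max\{1,|\lambda|,\max|g|\}$. Then $f$ satisfies (D1), and it satisfies (D2) for all $i\ge6K$. If moreover $\mathrm{Bis}(g)\le\lambda$, then $f\in\mathcal C_n$.*

*Proof.* For the set $S$ under consideration, write $m=|S|$ and $\Delta_i=\Delta_{\varphi_i}(S)$.

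(a) For a bisection $x$, consider
$$S(x)=\{3i-2+tx_i:\ i\in[K]\}\subseteq[n].$$
This set has two clusters of $K/2$ points. Distances inside a cluster are multiples of $3$ and at most $3K-3$. The $K^2/4$ distances between the clusters lie in $D$. Hence $\Delta_4=\Delta_3=\Delta_2=0$, and $\Delta_1=K^2(K-1)-4(K-1)K^2/4=0$. Consequently
$$\Delta_f(S(x))=\Delta_0=\lambda-\Phi_g(x). \tag{2}$$

(b) On $[1,n/2]$ the function $f$ takes, in this order, a positive value and the values $0$, $-\Lambda^2$ and $-\Lambda^2-\Lambda^3$. Beyond $n/2$ it equals $-\Lambda^4$ outside $D$. This proves the claims about (D1) and (D2).

Assume $\mathrm{Bis}(g)\le\lambda$, and let $S\subseteq[n]$. The numbers $\Delta_1,\dots,\Delta_4$ are integers, and $|\Delta_i|\le n^2\max|\varphi_i|\le\Lambda/2$ for $0\le i\le4$. So if the first nonzero term of $\Delta_4,\Delta_3,\Delta_2,\Delta_1$ is positive, then $\Delta_f(S)\ge0$. We examine these terms in turn. Whenever one is shown to be nonnegative, we may assume that it is zero.

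*Step 1.* Observation 2.5(ii) gives $\Delta_4\ge0$, so assume $\Delta_4=0$. If $m>n/2$, Lemma 4.1 finishes the proof, because for $m\in D$
$$f(1)-f(m)=\Lambda(K-2)^2+\varphi_0(1)-\varphi_0(m)>0 .$$
So let $m\le n/2$. Then $\Delta_4=0$ says that every distance in $S$ above $n/2$ belongs to $D$. If there is no such distance, (D1) and Observation 2.5(i) apply.

Otherwise choose $u,v\in S$ with $v-u\in D$, and put
$$X=\{z\in S: v-z\in D\},\qquad Y=\{z\in S: z-u\in D\}.$$
Then $u\in X\subseteq[1,6K-5]$ and $v\in Y\subseteq[n-6K+6,n]$.

*Step 2.* A point $z\in S\setminus(X\cup Y)$ satisfies $v-n/2\le z\le u+n/2$. There are at most $n-(v-u)+1\le6K-4$ such points, so $m\le6K-4+2|D|<10K$. Thus $\Delta_3$ is simply the number of pairs in $S$ with distance in $(10K,n/2]$, and we may assume that there are none.

A point $z\in S\setminus(X\cup Y)$ would now satisfy $v-z\le10K$ and $z-u\le10K$. This is impossible, because $v-u>20K$. Hence $S=X\cup Y$.

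*Step 3.* All distances between $X$ and $Y$ exceed $n/2$, so they lie in $D$. It follows that the points of $X$ are congruent modulo $3$, and so are the points of $Y$. Moreover, the diameters of $X$ and $Y$ sum to at most $\max D-\min D=6K-6$. Therefore $m\le2K\le3K-2$.

Thus $\Delta_2$ is the number of pairs in $S$ with distance in $(3K-3,n/2]$, and we may assume that there are none. Then $X$ and $Y$ both have diameter at most $3K-3$.

*Step 4.* Since $t\notin D$, the sets $X$ and $Y-t$ are disjoint. All distances in their union are multiples of $3$ and at most $3K-3$. Hence $2\le m\le K$, and for $m=K$ the union is an arithmetic progression with difference $3$.

As $S$ contains no two consecutive integers,
$$\begin{aligned}
\Delta_1&=K^2(m-1)-4(K-1)|X||Y|\\
&=(K-m)(Km-K-m)+(K-1)(|X|-|Y|)^2 .
\end{aligned}$$
Here $Km-K-m\ge K-2>0$. So $\Delta_1\ge0$, with equality only if $m=K$ and $|X|=|Y|$. In that case $S$ is a translate of $S(x)$ for a bisection $x$, and (2) gives $\Delta_f(S)\ge0$. ∎

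### 4.2 From stable sets to bisections

The antisymmetric part of $g$ produces linear terms. Let $h\colon[K-1]\to\mathbb R$ and $\ell\in\mathbb R^{K/2}$ be arbitrary. Define $h'$ through its partial sums $H(j)=h'(1)+\dots+h'(j)$, by setting $H(j)=0$ for $j<K/2$ and $H(K-j)=-\ell_j$ for $j\in[K/2]$. Put $g(\pm d)=h(d)\pm h'(d)$ for $d>0$.

A pair $i<j$ then contributes $h(j-i)(x_i-x_j)^2+h'(j-i)(x_j-x_i)$ to $\Phi_g$. In the sum of the second terms, $x_j$ has coefficient $H(j-1)-H(K-j)$. Hence
$$\Phi_g(x)=\sum_{i<j}h(j-i)(x_i-x_j)^2+\sum_{j=1}^{K/2}\ell_j\,(x_j-x_{K+1-j}). \tag{3}$$

A *Toeplitz form of length $L$* is a function on $\{0,1\}^V$, where $V\subseteq[L]$, of the type
$$F(y)=\sum_{j\in V}p_jy_j+\sum_{i,j\in V,\ i<j}q(j-i)\,y_iy_j .$$

**Lemma 4.3.** *From a Toeplitz form $F$ of length $L$ one can compute a function $g$ with $K=4L$ and a number $\gamma$ such that $\mathrm{Bis}(g)=\gamma+2\max F$. For fixed $V$ and $q$, both $g$ and $\gamma$ are affine functions of $p$.*

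*Proof.* In (3) take $h=-q/2$ on $[L-1]$ and $h=0$ elsewhere. Put
$$\ell_j=p_j-\sum_{i\in[2L]\setminus\{j\}}h(|i-j|)\quad(j\in V),\qquad \ell_j=-2\sum_d|h(d)|\quad(j\in[2L]\setminus V).$$
Substitute $y_j=x_j$ and $y'_j=1-x_{K+1-j}$ for $j\in[2L]$. The linear part of (3) becomes $\sum_j\ell_j(y_j+y'_j-1)$.

For $j\notin V$, changing $y_j$ or $y'_j$ from $1$ to $0$ gains $2\sum_d|h(d)|$ in the linear part and loses at most that much in the quadratic part. So the maximum of $\Phi_g$ over $\{0,1\}^K$ is attained with $y$ and $y'$ supported on $V$.

For such vectors, $x$ is $0$ on $(L,2L]$ and $1$ on $(2L,3L]$. Since $h$ vanishes from $L$ onwards, the pairs $i\le2L<j$ contribute a constant. Expanding the other squares gives
$$\Phi_g(x)=\gamma+F(y)+F(y'),$$
where $\gamma$ is that constant minus $\sum_j\ell_j$. The maximum is attained with $y=y'$, and then $x$ is a bisection. ∎

Embedding arbitrary graphs into diagonally structured ones is a known technique. Codenotti, Gerace & Vigna [6] used it to show that the clique problem is hard in circulant graphs. However, giving every pair of vertices its own distance requires quadratic length. We avoid this by the standard device of routing through a Beneš network [1], which has the following property.

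> For any two bijections $\nu,\nu'$ from a set onto $[0,2^b-1]$, one can find in polynomial time bijections $\nu=\nu_0,\nu_1,\dots,\nu_{2b-1}=\nu'$ such that $\nu_i(\tau)$ and $\nu_{i+1}(\tau)$ differ in at most one binary digit, for all $i$ and $\tau$.

The *size* of a graph $G$ is the number of its vertices plus the number of its edges. For real vertex weights $w$, let $\alpha_w(G)$ be the maximum weight of a stable set, possibly the empty one.

**Lemma 4.4.** *Let $G$ have size $s\ge2$, and let $\mu>0$. One can construct in polynomial time Toeplitz forms $F_w$ of length $O(s\log^2s)$, with $V$ and $q$ independent of $w$ and with $p$ affine in $w$, such that $\max F_w\ge\alpha_w(G)$ for all $w$. Equality holds if $\|w\|_1\le\mu$.*

*Proof.* Give each vertex one main token, and one further token for each incident edge. Add dummy tokens until the total is a power of two, $P=2^b\le4s$. Choose $\nu$ so that the tokens of each vertex are consecutive. Choose $\nu'$ so that the two tokens of each edge are consecutive.

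Let $W=2bP$. For $0\le i<2b$, the $i$-th copy of token $\tau$ is a binary variable at position $iP+\nu_i(\tau)+1\in[W]$. We impose *equalities* $y_u=y_v$ and *conflicts* $y_uy_v=0$ as follows:

- an equality between successive copies of each token;
- an equality between the $0$-th copies of consecutive tokens of the same vertex;
- a conflict between the last copies of the two tokens of each edge.

Restricted to the $0$-th copies of the main tokens, the solutions are exactly the incidence vectors of stable sets.

Each constraint joins positions $u$ and $u+\delta$, where $\delta$ is $1$, $P$, or $P\pm2^j$ with $0\le j<b$. Its *type* consists of $\delta$ and its kind (equality or conflict). Number the types $c=1,\dots,C$, where $C\le2b+3$. Let $\delta_c<W$ be the length of type $c$, and put $d_c=3W(C+c)$.

Now subdivide every constraint. If it has type $c$ and joins $u$ and $u+\delta_c$, replace it by a new variable at position $d_c+u$. Join this variable to $u$ by an equality, and to $u+\delta_c$ by a constraint of the original kind. Let $V$ be the set of all old and new positions. Then $V\subseteq[L]$ with $L=(6C+1)W=O(s\log^2s)$.

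The new constraints have lengths $d_c$ and $d_c-\delta_c$. These $2C$ numbers are distinct and exceed $3WC$. We claim that *every* pair in $V$ at one of these distances carries the corresponding constraint.

Two old positions are less than $3WC$ apart, and so are two new ones. So consider a new position $d_c+u$ and an old position $v$ with $d_c+u-v=d_{c'}-\varepsilon$, where $\varepsilon\in\{0,\delta_{c'}\}$. Then $3W|c-c'|<2W$. Hence $c=c'$ and $v=u+\varepsilon$, which proves the claim.

Let $u(a)$ be the position of the $0$-th copy of the main token of vertex $a$. Summing over the new constraints, put
$$F_w(y)=\sum_a w_a\,y_{u(a)}-\mu\sum_{\text{equalities}}(y_u-y_v)^2-\mu\sum_{\text{conflicts}}y_uy_v .$$
By the claim, this is a Toeplitz form. Its maximum over the solutions of the constraints is $\alpha_w(G)\ge0$. Every other vector has value at most $\|w\|_1-\mu$. ∎

### 4.3 Circulant functions

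Let $n\ge2$, let $N\ge3n$ be odd, and write $\|d\|=\min\{d,N-d\}$. For $f\colon[n-1]\to\mathbb R$ and a parameter $M$, define a circulant function on $[N-1]$ by
$$\hat f(d)=\begin{cases}f(\|d\|)&\text{if }\|d\|<n,\\ -M(\|d\|-n+1)&\text{otherwise.}\end{cases}$$

**Lemma 4.5.** *If $\hat f\in\mathcal C_N^\circ$, then $f\in\mathcal C_n$. The converse holds if $M\ge N^2\max|f|$.*

*Proof.* The first statement holds because $\hat f$ extends $f$.

For the converse, regard $S$ as a subset of $\mathbb Z_N$. Deficits under a circulant function are invariant under rotation. They are also invariant under complementation, because all row sums are equal. So assume $0\in S$ and $m=|S|\le(N-1)/2$.

Let $\beta_j(d)=-1$ if $\|d\|>j$, and $\beta_j(d)=0$ otherwise. Then
$$\hat f=\tilde f+M\sum_{j=n-1}^{(N-3)/2}\beta_j ,$$
where $\max|\tilde f|=\max|f|$, and hence $|\Delta_{\tilde f}(S)|\le M$. Each $\beta_j$ is down-benevolent, so $\Delta_{\beta_j}(S)$ is a nonnegative integer by (R1) and Theorem 3.1. If one of these integers is positive, we are done. Otherwise the choice $j=\max\{n,m\}-1$ shows that all cyclic distances in $S$ are at most $\max\{n,m\}-1$.

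Let $m<n$, and represent $S$ in $[-(n-1),n-1]$. Its extreme points differ by some $d\le2n-2$. Since $N-d>n-1$, we must have $d\le n-1$. So $S$ is a rotation of a subset of $[n]$, and its deficit is nonnegative because $f\in\mathcal C_n$.

Let $m\ge n$, and represent $S$ in $[-(m-1),m-1]$. We use the pairing from Katona's cycle lemma [12]. As $N\ge2m+1$, neither $m$ nor $m+1$ is a difference in $S$. Hence $S$ contains exactly one point of each pair $\{i-m,i\}$ with $i\in[m-1]$. If $i\ge2$ lies in $S$, then $i-1-m$ does not, so $i-1$ does. Thus $S$ is an interval and has deficit zero. ∎

## 5 Lower bounds

### 5.1 Recognizing admissible matrices

**Theorem 5.1.** *Deciding whether an integer-valued function $f$ lies in $\mathcal C_n$ is coNP-complete in the strong sense. This remains true under each one of the following restrictions:*

*(a) $f$ satisfies (D1), and satisfies (D2) for all $i>n^\varepsilon$, where $0<\varepsilon<1$ is fixed;*

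*(b) $f$ is circulant, that is, (D2) holds with equality.*

*Under ETH, the problem cannot be solved in time $2^{o(n/\log^2n)}$ for polynomially bounded $f$. This holds both for functions satisfying (D1) and for circulant functions.*

*Proof.* A set of negative deficit certifies that $f\notin\mathcal C_n$.

Let a graph $G$ of size $s$ and an integer $k\in[s]$ be given. Apply Lemma 4.4 with unit weights and $\mu=s$, and then Lemma 4.3. This gives $K=O(s\log^2s)$ and $\mathrm{Bis}(g)=\gamma+2\alpha(G)$, where $\alpha(G)$ is the stability number.

Put $\lambda=\gamma+2(k-1)$, take any $n\ge26K$, and define $f$ by (1) with the smallest integer $\Lambda$ allowed by Lemma 4.2(b). Then $f\in\mathcal C_n$ exactly if $G$ has no stable set of $k$ vertices. The values of $2(K-1)f$ are integers bounded by a polynomial in $n$.

For (a), choose $n$ polynomial in $K$ with $n^\varepsilon\ge26K$. For (b), take $n=26K$ and apply Lemma 4.5 with $N=3n+1$.

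With $n=26K$, both $n$ and $N$ are $O(s\log^2s)$. The stated running time would therefore solve the stable set problem in time $2^{o(s)}$, which contradicts ETH [11]. ∎

By Theorem 3.1, this settles the complexity of recognizing the admissible matrices $B$ for each of the three classes of matrices $A$ considered there.

### 5.2 Combined special cases and linear programming

A *linear description of size $r$* represents a set as an affine image of a polyhedron defined by $r$ inequalities and any number of equations. A *semidefinite description of size $r$* uses instead an affine slice of the cone of positive semidefinite $r\times r$ matrices.

We call $Q$ a *section* of $\mathcal C$ if $Q=\psi^{-1}(\mathcal C)$ for an injective affine map $\psi$. Injectivity is automatic if $Q$ is nonempty and bounded. By adding equations, any description of $\mathcal C$ yields a description of $Q$ of the same size.

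Let $\mathrm{STAB}(G)$ be the convex hull of the incidence vectors of the stable sets of $G$. We use three known facts.

- For a polytope of positive dimension, the least sizes of linear and semidefinite descriptions are the nonnegative rank and the positive semidefinite rank of its slack matrix [16, 9]. Polarity about an interior point transposes this matrix, so it preserves both sizes.
- There is an infinite family of bounded-degree graphs for which linear descriptions of $\mathrm{STAB}(G)$ have size $2^{\Omega(v/\log v)}$, where $v$ is the number of vertices (Göös, Jain & Watson [8, Theorem 1 and the remark after it]).
- For every $v$, some $v$-vertex graph requires semidefinite descriptions of $\mathrm{STAB}(G)$ of size $2^{\Omega(v^{1/13})}$ (Lee, Raghavendra & Steurer [14, Corollary 1.2]).

**Lemma 5.2.** *There is a constant $c_0$ with the following property. If $G$ has size $s\ge2$ and $n\ge c_0s\log^2s$, then the polar of $\mathrm{STAB}(G)$ about an interior point is a section of $\mathcal C_n$. For odd $n$ it is also a section of $\mathcal C_n^\circ$.*

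*Proof.* The polar about an interior point $x^\circ$ is the polytope
$$Q=\{w:\ \alpha_w(G)\le1+w\cdot x^\circ\}.$$
Apply Lemma 4.4 with $\mu=\max_{w\in Q}\|w\|_1$, and then Lemma 4.3, to obtain $g_w$ and $\gamma_w$. Put $\lambda_w=\gamma_w+2(1+w\cdot x^\circ)$. As $Q$ is bounded, a single $\Lambda$ satisfies the hypothesis of Lemma 4.2(b) for all $w\in Q$. With this $\Lambda$, formula (1) defines a function $\psi(w)$ for every real vector $w$, and the map $\psi$ is affine.

If $w\in Q$, then $\mathrm{Bis}(g_w)=\gamma_w+2\alpha_w(G)\le\lambda_w$, so $\psi(w)\in\mathcal C_n$. Conversely, let $w$ be arbitrary with $\psi(w)\in\mathcal C_n$. Lemma 4.2(a) gives
$$\alpha_w(G)\le\max F_w\le1+w\cdot x^\circ .$$
Hence $Q=\psi^{-1}(\mathcal C_n)$.

For the circulant statement, do this at order $\lfloor n/3\rfloor$. Then apply Lemma 4.5 with a single $M$ that is large enough for all $w\in Q$. ∎

**Theorem 5.3.**

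*(a) For $n\ge104$, the cone $\mathcal C_n$ has between $2^{\lfloor n/52\rfloor}$ and $2^n$ facets.*

*(b) For infinitely many $n$, every linear description of $\mathcal C_n$ or of $\mathcal C_n^\circ$ has size $2^{\Omega(n/\log^3n)}$.*

*(c) Every semidefinite description of $\mathcal C_n$, and of $\mathcal C_n^\circ$ for odd $n$, has size $2^{\Omega(n^{1/27})}$.*

*Proof.* (a) The upper bound follows from the definition. The cone is full-dimensional, since it contains all non-increasing functions.

Put $K=2\lfloor n/52\rfloor$ and take $h=0$ in (3). Then $\mathrm{Bis}(g)=\|\ell\|_1$, because the maximum is attained with $x_{K+1-j}=1-x_j$ for all $j$. Apply Lemma 4.2 with $\lambda=1$ and a fixed large $\Lambda$. It shows that the cross-polytope $\{\ell\in\mathbb R^{K/2}:\|\ell\|_1\le1\}$ is a section of $\mathcal C_n$. This section has $2^{K/2}$ facets, so $\mathcal C_n$ has at least as many.

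(b) Apply Lemma 5.2 to the graphs of [8], which have size $s=O(v)$. Take the smallest odd $n\ge c_0s\log^2s$. Then $v/\log v=\Omega(n/\log^3n)$.

(c) Apply Lemma 5.2 to the graphs of [14], with $v$ a sufficiently small constant multiple of $\sqrt n/\log n$. ∎

If cones have linear descriptions of sizes $r_1,\dots,r_k$, then the cone of their conic combinations has one of size $r_1+\dots+r_k$. This limits the combination method of [5].

**Corollary 5.4.** *For infinitely many $n$, any family of special cases whose conic combinations form $\mathcal C_n$ has total linear description size $2^{\Omega(n/\log^3n)}$. In particular, for these $n$ the cone $\mathcal C_n$ has $2^{\Omega(n/\log^3n)}$ extremal rays modulo the constant functions, while the down-benevolent cone has $n-2$.*

*Proof.* The first statement follows from Theorem 5.3(b). Two-point sets show that $f(1)\ge f(d)$ for all $f\in\mathcal C_n$ and all $d$. So $\mathcal C_n$ is pointed modulo constants, and it is generated by the constants and its extremal rays. The constants have a description of size $0$, and each ray has one of size $1$. Finally, (D1) and (D2) amount to $n-2$ linearly independent inequalities. ∎

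## 6 Conclusions

The four Toeplitz theorems considered here fall into two groups. In the Robinson case [13] and the up-benevolent case [2, 5], no further Toeplitz matrix is admissible. In the down-benevolent case [5] and the Kalmanson case [7], further matrices are admissible. But no class recognizable in polynomial time consists of exactly the admissible matrices unless P = NP, and no linear or semidefinite program of polynomial size describes them. Dropping either defining condition of down-benevolence already makes admissibility coNP-complete.

We have not determined whether linear descriptions of $\mathcal C_n$ need size $2^{\Omega(n)}$. Stronger bounds for stable set polytopes have been announced recently [17]. We did not use them, but Lemma 5.2 transfers any such bound. The loss of $\log^2 s$ in Lemma 4.4 would remain.

Two further questions are not addressed by our construction. One is the complexity of the largest class of matrices $A$ for which the identity is optimal against every down-benevolent $B$. The other is the recognition of the permuted combined special case, posed in [5].
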